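# Does the Relative Regret Investor Learn? Large-Sample Behavior of the Endogenous Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Shanthikumar, and Vahn (2012) showed that the optimal relative regret portfolio is Bayesian with respect to a prior that solves a dual problem. We ask whether this investor learns the true model as the sample grows. Log returns are i.i.d. normal, the uncertainty set is compact, and the comparison function is a power with exponent $\gamma<0$. If the benchmark has logarithmic utility, the portfolio is consistent. If it has power utility with exponent $\eta\ne0$, the posterior still collapses to a point, but it is inconsistent at Lebesgue-almost every model. We identify the limit in two settings. Under a sharp-minimum condition and a regularity condition, both satisfied by almost every finite uncertainty set, the support of the prior converges to a finite set, and a pruned shortest-path algorithm gives the exponential rates of its weights. When the covariance is known, the Sharpe ratio is known only to lie between two positive bounds, and $\eta<(1-\gamma)/2$, the investor learns the direction of the optimal portfolio but rounds the Sharpe ratio down to an explicit finite ladder. In the three-model example of Lim et al., an investor whose data come from the first model becomes certain of the second with limiting probability about 0.49.

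*Key words:* relative regret; learning; least favorable prior; posterior consistency; large deviations; shortest paths; portfolio selection

## 1. Introduction

An investor has observed $T$ independent log-normal returns and must choose a portfolio for the next period. She knows only that the parameters lie in a compact set, and she compares her wealth with that of a benchmark investor who knows them. Lim et al. (2012) proved that the rule with the best worst-case relative performance is a Bayes rule whose prior is the Lagrange multiplier of the problem. From computations with up to five years of data, they suggested that learning dominates as the sample grows. They left the efficient solution of the dual problem open.

The multiplier depends on $T$, however, so consistency theorems for a fixed prior do not apply. In this paper we ask what the investor ends up believing and holding. We work with the exact problem for power-type comparison and utility functions, with exponents $\gamma<0$ and $\eta<1$.

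Unless the benchmark is logarithmic, the best relative performance attainable with full information increases with the Sharpe ratio. Models with high Sharpe ratios therefore have slack in the worst-case problem. Complementary slackness requires this slack to be used up at every model in the support of the prior. Hence such a model can receive prior weight only if, when it is true, the investor sometimes mistakes it for another.

We draw three conclusions for $\eta\neq0$.

- For every compact uncertainty set, with known or unknown covariance, the posterior becomes degenerate but is inconsistent at almost every model. Averaged over true models whose Sharpe ratios are bounded away from the minimum, the posterior mass within $\varepsilon$ of the truth is $O(\varepsilon+T^{-1/2})$ (Proposition 2).
- Under sharp-minimum and regularity conditions, the dual problem is solved on the exponential scale by a pruned version of the algorithm of Dijkstra (1959), with Kullback–Leibler divergences as edge lengths (Proposition 3). For almost every finite uncertainty set, we also obtain the limiting probability of every mistake and a second-order expansion of the log prior weights (Proposition 4).
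- With known covariance, $\eta<(1-\gamma)/2$, and only bounds on the Sharpe ratio, the limiting position is a staircase in the true Sharpe ratio if the lower bound is positive. It is linear if the lower bound is zero (Proposition 5).

It has long been known that minimax rules can ignore data altogether (Savage 1954, Parmigiani 1992) and can be unattractive in large samples (Hodges and Lehmann 1950, Robbins 1951, Laderman 1955). Lim and Park (2026) give examples in which least favorable priors produce unreasonable posteriors. The closest recent work is Che et al. (2026), who study minimax regret learning of a binary state. Learning fails there against signals whose precision vanishes as the sample grows, but it succeeds under a fixed informative process. Here the true model is fixed and identified, and the rule may respond strongly to the data, yet learning fails almost everywhere.

With known covariance, our problem is related to the estimation of a bounded normal mean (Casella and Strawderman 1981, Bickel 1981, Montiel Olea and Zubova 2026), where the full-information loss is constant and there is no slack. With two models it resembles a Neyman–Pearson test of fixed level, and our expansions take the form of Stein's lemma (Chernoff 1956) and its refinement by Strassen (1962). Describing Bayes rules through the logarithm of the marginal density is also classical (Brown 1971). To our knowledge, the almost-everywhere inconsistency, the shortest-path description of the prior, and the staircase are new.

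Section 2 states the model, and §3 establishes the failure of learning. The limiting prior and portfolio are derived in §4. In §5 we revisit the example of Lim et al. (2012). Three technical proofs are in the appendix.

## 2. Model

### 2.1. Market, Data, and Objective

There are $n$ risky assets and a risk-free asset with rate $r$. A model is a pair $H=(Q,b)$, where $Q$ is a positive definite covariance matrix and $b$ is the vector of excess returns. The uncertainty set $\mathcal H$ is a compact subset of a parameter space $\Theta$. This space consists either of all pairs (*unknown covariance*) or of all pairs with a given $Q$ (*known covariance*). We write $d$ for its dimension, and "almost every" refers to Lebesgue measure on $\Theta$.

The period length $\delta>0$ is fixed. The investor observes $T$ independent log returns with law $N(\delta[b+r\mathbf 1-\frac12\operatorname{diag}Q],\,\delta Q)$ and then chooses a portfolio $\pi\in\mathbb R^n$. One unit of wealth becomes
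$$x^H_\pi=\exp\{\delta[r+b'\pi-\tfrac12\pi'Q\pi]+\sqrt\delta\,\pi'Q^{1/2}Z\},$$
where $Z$ is standard normal and independent of the data. The benchmark investor has relative risk aversion $1-\eta>0$ and holds $\psi^H=Q^{-1}b/(1-\eta)$. The case $\eta=0$ is logarithmic utility. For $\gamma<0$, the relative regret problem is
$$\max_\pi\min_{H\in\mathcal H}\ \mathbb E_H\Big[\frac1\gamma\big(x^H_\pi/x^H_{\psi^H}\big)^\gamma\Big],$$
where $\pi$ ranges over measurable functions of the data.

Let $S(H)=b'Q^{-1}b$ be the squared Sharpe ratio, and put
$$C_1=\frac{1-\gamma-\eta}{(1-\gamma)(1-\eta)},\qquad \kappa=\frac{\delta|\gamma|(1-\gamma)}2,\qquad \rho=\frac{\eta^2}{(1-\gamma-\eta)^2},\qquad p_H=C_1Q^{-1}b .$$
Completing the square in Equation (22) of Lim et al. (2012) shows that the problem is equivalent to
$$V_T=\min_\pi\max_{H\in\mathcal H}\mathbb E_HL(H,\pi), \tag{1}$$
where
$$L(H,\pi)=\exp\big\{\kappa\big[(\pi-p_H)'Q(\pi-p_H)-\rho\, C_1^2S(H)\big]\big\}. \tag{2}$$
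We call $\mathbb E_HL(H,\pi)$ the *risk* at $H$. An investor who knew $H$ would hold $p_H$. Define
$$V=\max_{H\in\mathcal H}L(H,p_H),\qquad \mathcal H_0=\operatorname*{arg\,min}_{H\in\mathcal H}S(H).$$
If $\eta\ne0$, then $L(H,p_H)<V$ exactly when $H\notin\mathcal H_0$.

### 2.2. The Likelihood

A return has density $f_H=\exp\{\xi_H'\mathbf t-\Psi(\xi_H)\}$ with respect to a fixed measure. The statistic $\mathbf t\in\mathbb R^d$ consists of the coordinates of the return and, if the covariance is unknown, their squares and pairwise products. Its covariance matrix is nonsingular. Let $m_H=\mathbb E_H\mathbf t$, and let $Y_T$ be the sample mean of $\mathbf t$.

Both $H\mapsto\xi_H$ and $H\mapsto m_H$ are diffeomorphisms onto open sets, so they are bi-Lipschitz on $\mathcal H$. We use the distance $\|G-H\|=|\xi_G-\xi_H|_\infty$ and write $B_\varepsilon(H)$ for the closed ball. Let $K(H\|G)=\mathbb E_H\log(f_H/f_G)$. Uniformly on $\mathcal H$,
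$$c\|G-H\|^2\le K(H\|G)\le C\|G-H\|^2,\qquad \mathbb E_H|Y_T-m_H|^2\le C/T. \tag{3}$$
Here and below, $c$ and $C$ are positive constants that do not depend on $T$.

### 2.3. The Endogenous Prior

For a probability measure $\nu$ on $\mathcal H$, let $a(\nu)$ minimize $\int L(H,\pi)\,\nu(dH)$ over $\pi\in\mathbb R^n$. The loss is strictly convex in $\pi$ and coercive uniformly in $H$. Thus $a(\nu)$ is unique, lies in a fixed compact set $\Pi$, and is continuous under weak convergence of $\nu$. For the point mass at $G$ we have $a(\delta_G)=p_G$.

The dual problem is to maximize the Bayes risk
$$\mathcal B(\mu)=\min_\pi\int\mathbb E_HL(H,\pi)\,\mu(dH).$$
Throughout, $\mu_T$ denotes any optimal *prior* for sample size $T$, and $\nu_T$ denotes its posterior. Part (a) below is the duality of Wald (1950) and Lim et al. (2012). A short proof of both parts is in the appendix.

**Proposition 1.** (a) *An optimal prior exists. For every optimal prior, $\pi_T=a(\nu_T)$ is the almost surely unique solution of* (1)*, and*
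$$\mathbb E_HL(H,\pi_T)\le V_T\ \text{ on }\mathcal H,\qquad \mathbb E_HL(H,\pi_T)=V_T\ \text{ on }\operatorname{supp}\mu_T. \tag{4}$$
(b) $V\le V_T\le V+C/T$.

If $L(H,p_H)=V$, then $L(H,\pi)-V\ge c|\pi-p_H|^2$, and so $\mathbb E_H|\pi_T-p_H|^2\le C/T$. The portfolio is therefore consistent on $\mathcal H_0$, and on all of $\mathcal H$ when $\eta=0$. **From now on we assume $\eta\ne0$.**

## 3. Failure of Learning

### 3.1. The Investor Becomes Certain

For $y\in\mathbb R^d$ define
$$u_T(y)=\frac1T\log\int\exp\{T[\xi_G'y-\Psi(\xi_G)]\}\,\mu_T(dG).$$
Let $\nu_T^y$ be the probability measure whose $\mu_T$-density is proportional to the integrand, so that $\nu_T=\nu_T^{Y_T}$. The function $u_T$ is convex and $D$-Lipschitz, where $D=\max_{\mathcal H}|\xi_G|$. Moreover,
$$\int e^{Tv'\xi_G}\,\nu^y_T(dG)=\exp\{T[u_T(y+v)-u_T(y)]\}. \tag{5}$$

**Lemma 1.** *Let $H_T\to H$ in $\mathcal H$ along a sequence of sample sizes, with data generated by $H_T$. Along a subsequence, $\nu_T$ converges in distribution to $\delta_G$ for some random model $G\in\mathcal H$. Along that subsequence, $\pi_T$ converges in distribution to $p_G$, and*
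$$\mathbb E_{H_T}L(H_T,\pi_T)\to\mathbb E\,L(H,p_G). \tag{6}$$

*Proof.* Put $w_T(z)=\sqrt T[u_T(m_{H_T}+z/\sqrt T)-u_T(m_{H_T})]$. These functions are convex, $D$-Lipschitz, and zero at the origin. A subsequence therefore converges locally uniformly to a convex function $w$.

By the Lyapunov central limit theorem, $Z_T=\sqrt T(Y_T-m_{H_T})$ converges in distribution to a nondegenerate normal vector $Z_\infty$. By the Skorokhod representation, we may take the convergence to be almost sure. Almost surely, $w$ is differentiable at $Z_\infty$; call its gradient there $\zeta$.

Let $e$ be a signed coordinate vector and let $\varepsilon,\tau>0$. Markov's inequality and (5), with $v=\tau e/\sqrt T$, give
$$\nu_T\{G:e'(\xi_G-\zeta)\ge\varepsilon\}\le\exp\big\{\sqrt T\,[w_T(Z_T+\tau e)-w_T(Z_T)-\tau e'\zeta-\tau\varepsilon]\big\}.$$
For small $\tau$, the bracket has a negative limit. Hence $\nu_T$ converges to the point mass at the model with natural parameter $\zeta$. The remaining claims follow because $a$ is continuous and $L$ is bounded and continuous on $\mathcal H\times\Pi$. ∎

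### 3.2. Optimality Conditions on the Exponential Scale

Because $\mathcal H$ is compact, every subsequence of $(\mu_T)$ has a further subsequence that satisfies a large deviation principle (Dembo and Zeitouni 1998, Lemma 4.1.23). That is, there is a lower semicontinuous $I:\mathcal H\to[0,\infty]$ with $\min I=0$ such that, for closed $E$ and open $O$,
$$\limsup T^{-1}\log\mu_T(E)\le-\min_EI,\qquad \liminf T^{-1}\log\mu_T(O)\ge-\inf_OI.$$
For such a function define
$$\Lambda(H)=\min_{G\in\mathcal H}\,[I(G)+K(H\|G)],$$
and let $\mathcal A(H)$ be the compact set of minimizers. Note that $\Lambda\le I$. Consider two properties of a model $H$:

**(P1)** Some $G\in\mathcal A(H)$ satisfies $L(H,p_G)\le V$.

**(P2)** Some $G\in\mathcal A(H)$ satisfies $L(H,p_G)\ge V$.

They are the limiting forms of primal feasibility and complementary slackness.

**Lemma 2.** *Along a subsequence with rate function $I$, the limit $G$ of Lemma 1 belongs to $\mathcal A(H)$ almost surely. Property* (P1) *holds at every $H$. Property* (P2) *holds at every cluster point of a sequence $H_T\in\operatorname{supp}\mu_T$, and in particular wherever $I(H)<\infty$.*

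*Proof.* Up to a term that does not depend on $G$, the quantity $\xi_G'Y_T-\Psi(\xi_G)$ equals $-K(H\|G)+\xi_G'(Y_T-m_H)$. Therefore
$$\nu_T(E)\le e^{2TD|Y_T-m_H|}\,\frac{\int_Ee^{-TK(H\|G)}\mu_T(dG)}{\int e^{-TK(H\|G)}\mu_T(dG)} .$$
Let $E$ be closed and disjoint from $\mathcal A(H)$. By Varadhan's lemma (Dembo and Zeitouni 1998, §4.3), the denominator is $e^{-T\Lambda(H)+o(T)}$, and the numerator is at most $\exp\{-T\min_E[I+K(H\|\cdot)]+o(T)\}$. The ratio is thus exponentially small. Since $Y_T\to m_H$ in probability, $\nu_T(E)\to0$ in probability. This proves the first claim.

By (4), (6), and $V_T\to V$, we have $\mathbb E\,L(H,p_G)\le V$, with equality if $H_T\in\operatorname{supp}\mu_T$. This gives (P1) and (P2). Finally, if $I(H)<\infty$, every neighborhood of $H$ eventually has positive prior mass, so $H$ is a limit of support points. ∎

If $I(H)=0$, then $\mathcal A(H)=\{H\}$, and (P2) reads $L(H,p_H)\ge V$. Thus
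$$I(H)=0\quad\Longrightarrow\quad H\in\mathcal H_0. \tag{7}$$

### 3.3. Inconsistency at Almost Every Model

The posterior is *consistent at $H$* if $\nu_T(B_\varepsilon(H))\to1$ in $\mathbb P_H$-probability for every $\varepsilon>0$.

**Proposition 2.** *Let $\eta\ne0$, let $\mathcal H$ be compact, and let $F$ be a compact subset of $\mathcal H\setminus\mathcal H_0$.*

(a) *There is $c>0$ such that $\mu_T(F)\le e^{-cT}$ for all large $T$.*

(b) *The posterior degenerates:* $\ \sup_H\mathbb E_H\iint\|G-G'\|\,\nu_T(dG)\,\nu_T(dG')\to0$.

(c) *There is $C$ such that, for all $T\ge1$ and $\varepsilon>0$,*
$$\int_F\mathbb E_H\big[\nu_T(B_\varepsilon(H))\big]\,dH\le C\,(\varepsilon+T^{-1/2}).$$

(d) *Along any given sequence of sample sizes tending to infinity, the models at which the posterior is consistent form a null set. If the covariance is known, so do the models at which $\pi_T\to p_H$ in probability.*

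*Proof.* If (a) failed, some subsequential rate function would vanish at a point of $F$, contrary to (7). Part (b) follows from Lemma 1 and the compactness of $\mathcal H$. Part (c) is proved in the appendix.

By (c) and Fatou's lemma, the points of consistency in $F$ have measure at most $C\varepsilon$ for every $\varepsilon$. The set $\mathcal H\setminus\mathcal H_0$ is a countable union of such sets $F$, and $\mathcal H_0$ lies in a level set of $S$, which is null. This proves the first claim of (d). With known covariance, $G\mapsto p_G$ is injective. If $\pi_T\to p_H$, every limit $G$ in Lemma 1 then equals $H$, so the posterior is consistent at $H$. ∎

## 4. Limiting Prior and Portfolio

### 4.1. A Shortest-Path Solution of the Dual Problem

We now show that (P1) and (P2) can determine $I$ completely. Assume that $S$ has a *sharp minimum* at a model $H_0$:
$$S(H)-S(H_0)\ge c\|H-H_0\|\qquad\text{for all }H\in\mathcal H. \tag{8}$$
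This holds for every finite set on which $S$ has a unique minimizer.

We construct a *ladder* of models $H_0,H_1,\dots$, called rungs, with heights $I_0=0,I_1,\dots$. At stage $k$, put
$$\Lambda_k(H)=\min_{j\le k}\,[I_j+K(H\|H_j)],$$
and call a rung that attains the minimum a *parent* of $H$. Among the models other than $H_0,\dots,H_k$, let

- $U_k$ consist of those $H$ with $L(H,p_G)\ge V$ for some parent $G$;
- $U_k^+$ consist of those $H$ with $L(H,p_G)>V$ for every parent $G$.

If $U_k$ is empty, stop. Otherwise choose
$$H_{k+1}\in\operatorname*{arg\,min}_{H\in U_k}\Lambda_k(H),\qquad I_{k+1}=\Lambda_k(H_{k+1}). \tag{9}$$
This step is *regular* if the minimum is attained and the chosen point lies in the closure of $U_k^+$. The ladder is *regular* if all its steps are regular and it stops at a finite stage $M$.

This is Dijkstra's algorithm with one change: a model is passed over when its parent's portfolio already keeps its loss below $V$.

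**Lemma 3.** *Assume* (8) *and that the first $k$ steps are regular. Let $I:\mathcal H\to[0,\infty]$ be lower semicontinuous with $\min I=0$. Suppose that* (P1) *holds everywhere and that* (P2) *holds wherever $I$ is finite. Then $I(H_j)=I_j$ for $j\le k$, and*
$$I(H)\ge\inf_{U_k}\Lambda_k\qquad\text{for }H\notin\{H_0,\dots,H_k\}, \tag{10}$$
*where the infimum over the empty set is $\infty$.*

*Proof.* The implication (7) uses only (P2), so $I(H_0)=0$.

*Descent.* Let $H\ne H_0$ have $I(H)<\infty$, and take $G$ as in (P2). By (2), the inequality $L(H,p_G)\ge V$ means that
$$(p_G-p_H)'Q(p_G-p_H)\ge\rho\, C_1^2[S(H)-S(H_0)].$$
The left side is at most $CK(H\|G)$ by (3). Together with (8), this gives constants $c_1,c_2>0$, independent of $H$, such that
$$c_1\|H-H_0\|\le K(H\|G)\le\Lambda(H)\le K(H\|H_0)\le c_2\|H-H_0\|^2 .$$
Hence $\|H-H_0\|\ge c_1/c_2$, and
$$I(G)=\Lambda(H)-K(H\|G)\le I(H)-c_1^2/c_2.$$
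Repeating the move from $H$ to $G$ therefore produces a chain that reaches $H_0$ in finitely many moves, with $I$ decreasing along it.

*Lower bound.* Suppose that $I(H_j)=I_j$ for $j\le k$. Then $\Lambda\le\Lambda_k$. Consequently, if one of $H_0,\dots,H_k$ belongs to $\mathcal A(H)$, it is a parent of $H$ and $\Lambda(H)=\Lambda_k(H)$.

Take $H\notin\{H_0,\dots,H_k\}$ with $I(H)<\infty$. Let $H'$ be the last model of its chain before the chain first meets $\{H_0,\dots,H_k\}$. The next model is a parent of $H'$, so $H'\in U_k$. Also, $I(H)\ge I(H')\ge\Lambda(H')=\Lambda_k(H')$. This proves (10).

*Next rung.* Suppose in addition that step $k+1$ is regular. Take $H^{(i)}\in U_k^+$ converging to $H_{k+1}$, and let $G^{(i)}\in\mathcal A(H^{(i)})$ be given by (P1). The model $G^{(i)}$ is not a parent of $H^{(i)}$, so it is not among $H_0,\dots,H_k$. By (10),
$$I_{k+1}+K(H^{(i)}\|G^{(i)})\le I(G^{(i)})+K(H^{(i)}\|G^{(i)})\le\Lambda_k(H^{(i)})\to I_{k+1}.$$
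Thus $G^{(i)}\to H_{k+1}$ and $I(G^{(i)})\to I_{k+1}$. Lower semicontinuity gives $I(H_{k+1})\le I_{k+1}$, and (10) gives the reverse inequality. Induction on $k$ completes the proof. ∎

For a regular ladder, Lemmas 2 and 3 show that every subsequential rate function equals $I_k$ at $H_k$ and is infinite elsewhere. The whole sequence $(\mu_T)$ therefore satisfies the large deviation principle with this rate function, and $\mathcal A(H)$ is the set of parents of $H$ at stage $M$. By (10), $0<I_1\le\dots\le I_M$. This leads to the following description.

**Proposition 3.** *Let $\eta\ne0$, assume* (8)*, and suppose that the ladder $H_0,\dots,H_M$ is regular.*

(a) *The support of $\mu_T$ converges to $\{H_0,\dots,H_M\}$ in Hausdorff distance. For all small $\varepsilon>0$,*
$$T^{-1}\log\mu_T(B_\varepsilon(H_k))\to-I_k.$$

(b) *If the true model has a unique parent $G$ at stage $M$, then $\nu_T\to\delta_G$ and $\pi_T\to p_G$ in probability.*

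(c) *If $M=0$, then $\pi_T=p_{H_0}$ and $V_T=V$ for every $T$. If $M\ge1$, then $V_T-V=e^{-TI_1+o(T)}$.*

*Proof.* The limit in (a) follows from the large deviation principle, and it shows that each rung is a limit of support points. A cluster point of support points that is not a rung would, by (P2), belong to the empty set $U_M$. This proves (a). Part (b) follows from Lemmas 1 and 2.

If $M=0$, the constant rule $p_{H_0}$ has risk at most $V$, so it is the solution of (1). Now let $M\ge1$. The same rule gives
$$V_T=\mathcal B(\mu_T)\le V+C\mu_T(U_0).$$
Because $K(\cdot\|H_0)\ge I_1$ on $U_0$, the closure of $U_0$ omits $H_0$. Hence $V_T-V\le e^{-TI_1+o(T)}$.

For the reverse bound, fix $H\in U_0^+$. Choose $\varepsilon>0$ such that $L(H,\pi)\ge V+\varepsilon$ whenever $|\pi-p_{H_0}|\le\varepsilon$, and let $E_T=\{|\pi_T-p_{H_0}|>\varepsilon\}$. Since $V_T\ge(V+\varepsilon)(1-\mathbb P_H(E_T))$, we have $\liminf\mathbb P_H(E_T)>0$. Under $H$, the log-likelihood ratio of $H$ to $H_0$ is $TK(H\|H_0)+o(T)$ in probability. A change of measure gives
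$$V_T-V\ge c\,\varepsilon^2\,\mathbb P_{H_0}(E_T)\ge e^{-TK(H\|H_0)+o(T)}.$$
Letting $H\to H_1$ completes the proof. ∎

### 4.2. Finite Uncertainty Sets

Call a finite set $\mathcal H$ *generic* if $S$ has a unique minimizer and, at every stage, each model $H$ that is not yet a rung has a unique parent $G$, with $L(H,p_G)\ne V$. Then $U_k=U_k^+$, and the ladder is regular.

Almost every tuple of models is generic. There are finitely many possible ties, and by Fubini's theorem it suffices to exclude each one for almost every $H$ with the other models fixed.

- Level sets of $S$ are null.
- If $p_G\ne0$, then $\log L(H,p_G)$ is a nonconstant polynomial in $b$. Models with $p_G=0$ form a null set.
- Each height is a sum of divergences along a path of distinct rungs. A tie between parents $G\ne G'$ thus equates $(\xi_G-\xi_{G'})'m_H$ with one of finitely many quantities that do not involve $H$.

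For $k\ge1$, let $G_k$ be the parent of $H_k$ at stage $k-1$. Define
$$q_k=\frac{V-L(H_k,p_{H_k})}{L(H_k,p_{G_k})-L(H_k,p_{H_k})}\in(0,1),\qquad \sigma_k^2=\operatorname{Var}_{H_k}\log\frac{f_{H_k}}{f_{G_k}} . \tag{11}$$

**Proposition 4.** *Let $\eta\ne0$, and let $\mathcal H$ be finite and generic.*

(a) *A model that is not a rung has prior weight zero for all large $T$. When it is true, the posterior converges to the point mass at its parent at stage $M$.*

(b) *When $H_k$ is true and $k\ge1$, the pair $(\nu_T,\pi_T)$ converges in distribution. The limit is $(\delta_{G_k},p_{G_k})$ with probability $q_k$ and $(\delta_{H_k},p_{H_k})$ otherwise.*

(c) *With $\Phi$ the standard normal distribution function,*
$$\log\frac{\mu_T(H_k)}{\mu_T(G_k)}=-TK(H_k\|G_k)-\sqrt T\,\sigma_k\Phi^{-1}(q_k)+o(\sqrt T).$$

*In particular, the posterior is consistent only at $H_0$.*

*Proof.* Part (a), and consistency at $H_0$, follow from Proposition 3. Rungs after $H_k$ have height at least $I_k$, so $\mathcal A(H_k)=\{G_k,H_k\}$. For large $T$, the model $H_k$ lies in the support of $\mu_T$. Every limit $G$ in Lemma 1 therefore takes values in $\{G_k,H_k\}$ and satisfies $\mathbb E\,L(H_k,p_G)=V$. This determines its law and proves (b).

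By (b), $\mathbb P_{H_k}\{\nu_T(H_k)<\nu_T(G_k)\}\to q_k$. This is the probability that the log-likelihood ratio of $H_k$ to $G_k$ falls below $-\log[\mu_T(H_k)/\mu_T(G_k)]$. The central limit theorem gives (c). ∎

### 4.3. Bounds on the Sharpe Ratio

Let the covariance be known, and identify a model with $\theta=Q^{-1/2}b$, so that $|\theta|$ is its Sharpe ratio. Write $w=Q^{1/2}\pi/C_1$, $\bar\kappa=\kappa C_1^2$, and $N=\delta T$. The data reduce to a normal vector $X$ with mean $\theta$ and covariance $N^{-1}$ times the identity, and
$$L=\exp\{\bar\kappa(|w-\theta|^2-\rho|\theta|^2)\},\qquad K(\theta\|\theta')=\tfrac\delta2|\theta-\theta'|^2 . \tag{12}$$
Assume that $\eta<(1-\gamma)/2$, which is equivalent to $\rho<1$.

We first compute the ladder for one asset and $\mathcal H=[s_0,\bar s]$ with $0<s_0<\bar s$. Condition (8) holds at $s_0$. Define
$$s_{k+1}=\frac{s_k+\sqrt{\rho s_k^2-\rho(1-\rho)s_0^2}}{1-\rho},\qquad I_{k+1}=I_k+\tfrac\delta2(s_{k+1}-s_k)^2 . \tag{13}$$
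The sequence $s_k$ grows at least geometrically. The difference $L(s,p_{s_k})-V$ has the sign of
$$(s-s_k)^2-\rho(s^2-s_0^2).$$
This strictly convex quadratic is nonpositive at $s_k$, and its larger root is $s_{k+1}$. It is therefore negative on $(s_k,s_{k+1})$ and positive beyond $s_{k+1}$.

Suppose that the rungs so far are $s_0,\dots,s_k$. The parabolas $I_j+\frac\delta2(s-s_j)^2$ with indices $j$ and $j+1$ cross exactly at $s_{j+1}$. Hence, for $j<k$, the unique parent of $s\in(s_j,s_{j+1})$ is $s_j$, and the unique parent of $s>s_k$ is $s_k$. It follows that $U_k=[s_{k+1},\bar s]$ and $U_k^+=(s_{k+1},\bar s]$. If $s_{k+1}<\bar s$, the next step is regular and selects $s_{k+1}$ with height $I_{k+1}$.

Let $M$ be the last index with $s_M<\bar s$. Any $I$ as in Lemma 3 equals $I_k$ at $s_k$ for $k\le M$ and is at least $I_{M+1}$ elsewhere. For $s\in\mathcal H\cap(s_k,s_{k+1})$ we have $\Lambda_M(s)<I_{k+1}\le I_{M+1}$. Therefore
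$$\mathcal A(s)=\{s_k\}\qquad\text{for }s\in\mathcal H\cap(s_k,s_{k+1}). \tag{14}$$
Rotational symmetry extends this calculation to any number of assets.

**Proposition 5.** *Let the covariance be known, let $\eta\ne0$ and $\eta<(1-\gamma)/2$, and let $\mathcal H=\{\theta\in\mathbb R^n:s_0\le|\theta|\le\bar s\}$ with $s_0<\bar s$. The following limits hold in probability under the true model $\theta\in\mathcal H$.*

(a) *If $s_0>0$ and $s_k<|\theta|<s_{k+1}$, then*
$$\nu_T\to\delta_{s_k\theta/|\theta|},\qquad \pi_T\to\frac{s_k}{|\theta|}\,p_\theta .$$
*The same holds for one asset and $\mathcal H=[s_0,\bar s]$.*

(b) *If $s_0=0$, then $\nu_T\to\delta_{(1-\sqrt\rho)\theta}$ and $\pi_T\to(1-\sqrt\rho)\,p_\theta$.*

*Proof.* For the interval, (a) follows from (14) and Lemmas 1 and 2.

For the set $\{s_0\le|\theta|\le\bar s\}$, the Bayes risk is concave and orthogonally invariant, so averaging gives an invariant optimal prior. Any subsequential rate function of these priors has the form $I(\theta)=i(|\theta|)$. The point of norm $t$ nearest to $\theta$ is $t\theta/|\theta|$. Thus $\mathcal A(\theta)$ consists of the points $t\theta/|\theta|$ for which $t$ minimizes $i(t)+\frac\delta2(|\theta|-t)^2$.

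By (12), properties (P1) and (P2) for $I$ are then exactly those properties for $i$ on $[s_0,\bar s]$. So (14) and Lemmas 1 and 2 prove (a) for invariant priors. The rule $\pi_T$ does not depend on the choice of optimal prior, and $G\mapsto p_G$ is injective. Lemma 1 therefore gives the same posterior limit for every optimal prior.

Part (b) is proved in the appendix. ∎

When $\eta<0$, we have $(1-\sqrt\rho)C_1=1/(1-\eta)$. In case (b), the error in the investor's belief then makes her portfolio converge to the benchmark portfolio $\psi^H$.

## 5. Example

Section 5 of Lim et al. (2012) takes $\eta=-3$, $\gamma=-5$, $\delta=1/12$, and
$$b_1=\begin{pmatrix}0.055\\0.020\end{pmatrix},\quad b_2=\begin{pmatrix}0.035\\0.010\end{pmatrix},\quad b_3=\begin{pmatrix}0.015\\0.035\end{pmatrix},\quad Q=\begin{pmatrix}0.0087&0.0037\\0.0037&0.0063\end{pmatrix}.$$
Here $\rho=1/9$ and $\bar\kappa=45/256$. In units of $1/16448$, the squared Sharpe ratios are $5759$, $2399$, and $3276$, and
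$$|\theta_1-\theta_2|^2=764,\qquad|\theta_3-\theta_2|^2=4663,\qquad|\theta_1-\theta_3|^2=6591 .$$

The ladder starts at Model 2. Both other models belong to $U_0^+$, because $764>(5759-2399)/9$ and $4663>(3276-2399)/9$. Model 1 is the next rung. Model 3 follows, and its parent is Model 2 because $4663<764+6591$. The set is generic, and Propositions 3 and 4 give Table 1.

**Table 1. Limiting Behavior in the Three-Model Example**

| True model | Sharpe ratio | Decay rate of its prior weight, per year of data | Limiting probability of becoming certain of Model 2 |
|---|---|---|---|
| 1 | 0.592 | 0.023 | 0.488 |
| 2 | 0.382 | 0 | 1 |
| 3 | 0.446 | 0.142 | 0.020 |

For their approximate dual problem, Lim et al. report weights of 0.053, 0.158, 0.211, and 0.313 on Model 2 with two to five years of data. They interpret this as the prior spreading over all three models. In the exact problem, the weight on Model 2 tends to one. The rates in Table 1 are small, so five years of data are far from this limit.

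With the same preferences, suppose instead that the Sharpe ratio is known only to lie in $[0.2,0.8]$. The ladder (13) is approximately
$$0.200,\quad0.250,\quad0.343,\quad0.493,\quad0.725 .$$
If the true Sharpe ratio is 0.7, the investor becomes certain that it is about 0.493. She holds about 70% of the full-information position.

## 6. Conclusion

The optimal relative regret rule updates by Bayes' rule, but with a nonlogarithmic benchmark its prior changes with the sample size fast enough to offset the likelihood. In the regular case, the investor accepts lasting errors under other models in return for an exponentially small gain under the model with the lowest Sharpe ratio.

These results concern the exact optimizer. The plug-in rule used to prove Proposition 1(b) is consistent, and its worst-case risk is within $O(1/T)$ of the optimum. An investor who wants the optimizer itself to be consistent can use a logarithmic benchmark. She can also divide $L(H,\cdot)$ by its minimum, which sets $\rho$ to zero.

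We have not identified the limit for every compact set. Ellipsoidal confidence regions for several assets need not satisfy (8). Proposition 2 shows that learning fails for them too, but what the investor comes to believe remains open.

## Appendix

### A.1. Proof of Proposition 1

In the definition of $\mathcal B$, we may restrict attention to rules with values in $\Pi$. Their risk functions are continuous by Scheffé's lemma. Hence $\mathcal B$ is concave and weakly upper semicontinuous, and it has a maximizer $\mu_T$.

Fix $H$, and let $\pi^t$ be the Bayes rule for $\mu^t=(1-t)\mu_T+t\delta_H$. Then
$$\mathcal B(\mu_T)\ge\mathcal B(\mu^t)\ge(1-t)\mathcal B(\mu_T)+t\,\mathbb E_HL(H,\pi^t).$$
As $t\downarrow0$, we have $\pi^t\to\pi_T$ pointwise, by continuity of $a$. Bounded convergence gives $\mathbb E_HL(H,\pi_T)\le\mathcal B(\mu_T)$. Every rule has maximum risk at least $\mathcal B(\mu_T)$, so $\pi_T$ solves (1) and $V_T=\mathcal B(\mu_T)$.

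The risk of $\pi_T$ is continuous and has $\mu_T$-average $V_T$, which gives (4). Any solution of (1) is Bayes for $\mu_T$ and so equals $a(\nu_T)$ almost surely.

The bound $V_T\ge V$ is immediate from (2). Let $\hat H$ be a measurable minimizer of $|m_G-Y_T|$ over $G\in\mathcal H$. Then $|m_{\hat H}-m_H|\le2|Y_T-m_H|$, and hence
$$L(H,p_{\hat H})\le L(H,p_H)+C|Y_T-m_H|^2.$$
Part (b) follows from (3). ∎

### A.2. Proof of Proposition 2(c)

We show that posterior mass near the truth forces $u_T$ to bend sharply near $m_H$. A convex Lipschitz function can do so only on a small set. Constants may depend on $F$, but not on $T$, $\varepsilon$, or $H$. Put $\varphi(H)=\mathbb E_H\nu_T(B_\varepsilon(H))$.

*Step 1: A nearby support point must sometimes be misidentified.* Let $\beta=\frac12\min_F[V-L(H,p_H)]>0$, and let $\bar L$ bound $L$ on $\mathcal H\times\Pi$. By compactness and continuity of $a$, there is $\alpha\in(0,1)$ such that $L(H',a(\nu))\le V-\beta$ whenever
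$$H\in F,\qquad\|H'-H\|\le\alpha,\qquad\nu\{G:\|G-H\|\ge\alpha\}\le\alpha .$$
We may assume $\varepsilon\le\alpha/4$, since the claim is otherwise trivial.

Take $H\in F$ with $\varphi(H)>0$. Then $B_\varepsilon(H)$ contains a support point $H'$ of $\mu_T$. Its risk is $V_T\ge V$, so
$$\mathbb P_{H'}\big(\nu_T\{G:\|G-H\|\ge\alpha\}>\alpha\big)\ge\beta/\bar L .$$
By (3) and Chebyshev's inequality, this event contains an outcome with $|Y_T-m_{H'}|\le CT^{-1/2}$. There are therefore a point $y^*$ and a signed coordinate vector $e$ such that
$$|y^*-m_H|\le C(\varepsilon+T^{-1/2}),\qquad \nu_T^{y^*}\{G:e'(\xi_G-\xi_H)\ge\alpha\}\ge\frac{\alpha}{2d}. \tag{15}$$

*Step 2: Second differences.* Define
$$\Delta_h(x)=\sum_{i=1}^d\,[u_T(x+he_i)+u_T(x-he_i)-2u_T(x)].$$
Each term is nonnegative by convexity. By (5) and the Lipschitz bound, for every Borel set $E$ of positive prior mass,
$$u_T(x+v)-u_T(x)\ge\inf_{G\in E}v'\xi_G+T^{-1}\log\nu_T^y(E)-2D|y-x| .$$
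Apply this twice at $x=m_H$. First take $v=he$, $y=y^*$, and the set in (15). Then take $v=-he$, $y=Y_T$, and $E=B_\varepsilon(H)$. Adding the two inequalities gives
$$\Delta_h(m_H)\ge h(\alpha-\varepsilon)-C(\varepsilon+T^{-1/2})+T^{-1}\log\nu_T(B_\varepsilon(H))-2D|Y_T-m_H| .$$
With this constant $C$, put $h_0=4C(\varepsilon+T^{-1/2})/\alpha$. If $h_0\le h\le1$ and $\Delta_h(m_H)\le\alpha h/4$, then
$$\nu_T(B_\varepsilon(H))\le\exp\{-T(\alpha h/4-2D|Y_T-m_H|)\}.$$
For a constant $C'$, Chebyshev's inequality now gives
$$\varphi(H)\le e^{-T\alpha h/8}+\mathbb P_H\{2D|Y_T-m_H|>\alpha h/8\}\le\frac{C'}{Th^2}. \tag{16}$$

*Step 3: Integration.* If $g$ is $D$-Lipschitz on $\mathbb R$ and $g_h(t)=g(t)-g(t-h)$, then
$$\int_{t_0}^{t_1}[g(t+h)+g(t-h)-2g(t)]\,dt=\int_0^h[g_h(t_1+v)-g_h(t_0+v)]\,dv\le2Dh^2 .$$
By Fubini's theorem, the integral of $\Delta_h$ over a fixed cube containing $\{m_H:H\in\mathcal H\}$ is at most $Ch^2$. Markov's inequality and the bi-Lipschitz property of $H\mapsto m_H$ show that $\{H\in F:\Delta_h(m_H)>\alpha h/4\}$ has measure at most $Ch$.

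For $t\in(0,1)$, take $h=\max\{h_0,(C'/(Tt))^{1/2}\}$. If $h\le1$, then (16) shows that $\{H\in F:\varphi(H)>t\}$ has measure at most $Ch$. If $h>1$, the same bound holds because $F$ is bounded. Hence
$$\int_F\varphi\,dH\le C\int_0^1\big[h_0+(Tt)^{-1/2}\big]\,dt\le C(\varepsilon+T^{-1/2}).\qquad∎$$

### A.3. Proof of Proposition 5(b)

Let $\lambda=1-\sqrt\rho\in(0,1)$. By the implicit function theorem, for large $N$ there are numbers $\lambda_N\to\lambda$ with
$$(1-\lambda_N)^2=\rho\,(1-2\bar\kappa\lambda_N^2/N).$$
For a standard normal $Z\in\mathbb R^n$ and $2\bar\kappa\sigma^2<1$,
$$\mathbb E\,e^{\bar\kappa|v+\sigma Z|^2}=(1-2\bar\kappa\sigma^2)^{-n/2}\exp\Big\{\frac{\bar\kappa|v|^2}{1-2\bar\kappa\sigma^2}\Big\}. \tag{17}$$
By (12) and (17), the rule $w=\lambda_NX$ has constant risk $W_N=(1-2\bar\kappa\lambda_N^2/N)^{-n/2}$ on all of $\mathbb R^n$. In particular, $V_T\le W_N$.

Let $\Gamma_N$ be the centered isotropic normal prior on $\mathbb R^n$ with precision $N(1/\lambda_N-1)-2\bar\kappa\rho$, which is positive for large $N$. The joint density of $(\theta,X)$, multiplied by $e^{-\bar\kappa\rho|\theta|^2}$, is proportional to
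$$\exp\Big\{-\frac N{2\lambda_N}|\theta-\lambda_Nx|^2-\frac{N(1-\lambda_N)}2|x|^2\Big\}.$$
Let $\phi_N$ be the centered isotropic normal density with precision $N(1-\lambda_N)$. Integrating out $\theta$ by (17) shows that the $\Gamma_N$-average risk of a rule $w(\cdot)$ is
$$W_N\int\exp\Big\{\frac{\bar\kappa|w(x)-\lambda_Nx|^2}{1-2\bar\kappa\lambda_N/N}\Big\}\phi_N(x)\,dx . \tag{18}$$
The constant in front is identified by taking $w(x)=\lambda_Nx$.

Let $w^*_T$ be the optimal rule for $\mathcal H$ in these coordinates. It is bounded uniformly in $T$. Its risk is at most $W_N$ when $|\theta|\le\bar s$, and at most $Ce^{2\bar\kappa|\theta|^2}$ everywhere. Integrating these bounds against $\Gamma_N$, and using $e^z\ge1+z$ in (18), we obtain
$$\int|w^*_T(x)-\lambda_Nx|^2\phi_N(x)\,dx\le\exp\Big\{-\frac{N(1-\lambda)\bar s^2}{2\lambda}+o(N)\Big\}.$$

Choose $s'$ with $\bar s<s'<\bar s/\sqrt\lambda$. On $\{|x|\le s'\}$, the density of $X$ under any $\theta$ is at most $\phi_N(x)\exp\{N(1-\lambda)s'^2/2+o(N)\}$. Hence
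$$\mathbb E_\theta\big[|w_T^*(X)-\lambda_NX|^2\,\mathbf 1\{|X|\le s'\}\big]\to0 .$$
For $|\theta|\le\bar s$, we have $X\to\theta$ in probability and $\mathbb P_\theta(|X|\le s')\to1$. Thus $w^*_T(X)\to\lambda\theta$ in probability, which is the claim for the portfolio. Lemma 1 and the injectivity of $G\mapsto p_G$ give the claim for the posterior. ∎

## References

Bickel PJ (1981) Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9(6):1301–1309.

Brown LD (1971) Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42(3):855–903.

Casella G, Strawderman WE (1981) Estimating a bounded normal mean. *Ann. Statist.* 9(4):870–878.

Che Y-K, Li L, Luo T (2026) Learning against nature: Minimax regret and the price of robustness. Preprint, arXiv:2602.15246.

Chernoff H (1956) Large-sample theory: Parametric case. *Ann. Math. Statist.* 27(1):1–22.

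Dembo A, Zeitouni O (1998) *Large Deviations Techniques and Applications*, 2nd ed. (Springer, New York).

Dijkstra EW (1959) A note on two problems in connexion with graphs. *Numer. Math.* 1:269–271.

Hodges JL, Lehmann EL (1950) Some problems in minimax point estimation. *Ann. Math. Statist.* 21(2):182–197.

Laderman J (1955) On the asymptotic behavior of decision procedures. *Ann. Math. Statist.* 26(4):551–575.

Lim AEB, Shanthikumar JG, Vahn G-Y (2012) Robust portfolio choice with learning in the framework of regret: Single-period case. *Management Sci.* 58(9):1732–1746.

Lim C, Park Y (2026) Dynamically consistent statistical decisions. Preprint, arXiv:2607.10519.

Montiel Olea JL, Zubova E (2026) Approximate minimax estimation of a bounded normal mean via stochastic mirror ascent. Preprint, arXiv:2607.05350.

Parmigiani G (1992) Minimax, information and ultrapessimism. *Theory and Decision* 33(3):241–252.

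Robbins H (1951) Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Sympos. Math. Statist. Probab.* (University of California Press, Berkeley), 131–148.

Savage LJ (1954) *The Foundations of Statistics* (Wiley, New York).

Strassen V (1962) Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conf. Information Theory*, 689–723.

Wald A (1950) *Statistical Decision Functions* (Wiley, New York).
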